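# A Dichotomy for Relative Similarity Tests with Learned Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative MMD test decides which of two generative models is closer to a reference distribution. Its kernel is often chosen from the samples being compared, so different pairs of models are judged by different distances. We ask whether the verdicts still rank the models, and show that the answer is all or nothing. Suppose that finitely many parameters of a characteristic kernel are learned from the pooled samples by an analytic rule. Among models with bounded log density ratio to the reference, either the population verdicts are those of one fixed kernel, or every model can be reached from every imperfect model by a finite chain of strict improvements. For rules that are only continuous, the reachable models in a finite-dimensional family either form an MMD ball or approach the boundary of the family. We also prove that every model is reachable under the Bayes discriminator for pooled samples, and under the median heuristic originally proposed for the test.

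## 1 Introduction

Generative models are often developed by repeated comparison: a new model replaces the current one if it is significantly closer to held-out data. Bounliphone et al. (2016) gave a test for this purpose, based on the difference of two maximum mean discrepancies (MMDs). With a fixed kernel, each true improvement lowers the same distance, so a sequence of improvements is itself an improvement.

In practice the kernel depends on the pair. Bounliphone et al. set the bandwidth by averaging two median distances, one for each candidate. In two-sample testing, Biggs et al. (2023) show that the kernel may be learned in any way from the pooled, unlabelled sample without affecting the level of a permutation test. It is natural to want the same freedom in a relative test. Zhou et al. (2025) point out that a relative verdict can change with the kernel, so that optimizing the kernel for a prespecified alternative favours one candidate. A kernel learned from the pool seems immune to this objection, since it is never told which model produced which sample.

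In this work, we ask what a *sequence* of such comparisons guarantees. For analytic rules, we show that learning the kernel either changes no verdict or removes every guarantee. In the second case, one can start arbitrarily close to the reference and arrive at any prescribed model through improvements alone.

Cycles are familiar from nontransitive dice and the Wilcoxon test (Steinhaus and Trybuła, 1959; Brown and Hettmansperger, 2002). Our conclusion has the stronger form of the chaos theorems for majority voting (Schofield, 1978; McKelvey, 1979), and we borrow McKelvey's idea of examining the boundary of the reachable set. The closest structural result that we know is due to Chew et al. (1991). They derive quadratic or betweenness utility for monotone preference orderings of lotteries from a mixture symmetry axiom, which our comparisons satisfy. They assume transitivity throughout. Our main results assume no ordering: a single unreachable model already forces the quadratic form.

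Section 2 introduces notation and a general class of comparison rules. Section 3 states the main theorems. Section 4 applies them to learned kernels and discriminators, and Section 5 treats the median heuristic. The longer proofs are in Appendices A and B.

## 2 Background Material

Fix a reference distribution $P$. For a bounded positive semidefinite kernel $k$ and finite signed measures $u,v$, write $\langle u,v\rangle_k=\iint k\,du\,dv$. Then $\operatorname{MMD}_k(P,Q)=\|Q-P\|_k$ (Gretton et al., 2012). The kernel is *characteristic* if this distance separates probability measures.

Given models $Q$ and $R$, let $M=(Q+R)/2$ be their *pool*. The relative MMD test estimates

$$
\operatorname{MMD}_k^2(P,Q)-\operatorname{MMD}_k^2(P,R)
=2\langle M-P,Q-R\rangle_k
=2\int f_M\,d(Q-R),
\tag{1}
$$

where $f_M=\int k(\cdot,x)\,d(M-P)(x)$. This form of the statistic also appears in Zhou et al. (2025). The test thus builds a function that separates the pool from the reference, and scores both models with it. The description remains valid when $k$ is learned from $P$ and $M$, and we take it as a definition.

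**Definition 1 (Pooled critic).** A *model family* is a finite-dimensional convex set $\Omega$ of probability measures that contains $P$ and is open in its affine hull. A *pooled critic* assigns to each $M\in\Omega$ a function $f_M$, integrable under every member of $\Omega$, such that:

1. $M\mapsto\int f_M\,d(Q-R)$ is continuous for all $Q,R\in\Omega$;
2. $\int f_M\,dM>\int f_M\,dP$ for all $M\ne P$.

The critic is *analytic* if the maps in condition 1 are real analytic. We say that $Q$ *beats* $R$, written $Q\succ R$, if

$$
\int f_M\,dQ<\int f_M\,dR,\qquad M=(Q+R)/2.
$$

If neither beats the other, they *tie*.

The basic model family consists of the mixtures, with positive weights, of finitely many components. Any continuous rule for learning a characteristic kernel from the pool gives a pooled critic through (1).

**Definition 2 (Reachability).** The set $\operatorname{Reach}(Q)$ consists of the endpoints of all finite chains $Q=Q_0,Q_1,\ldots,Q_n$, with $n\ge1$ and $Q_{i+1}\succ Q_i$. The verdicts are *those of a fixed kernel $k$* on a set if, for all $Q,R$ in that set,

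$$
Q\succ R\iff \operatorname{MMD}_k(P,Q)<\operatorname{MMD}_k(P,R).
$$

## 3 Chains of comparisons and a resulting dichotomy

**Problem 1.** Given a pooled critic and a model $Q\ne P$, which models are reachable from $Q$?

There is one degenerate obstruction. A *wall* is a nonempty hyperplane section of $\Omega$ in which every pair of models ties. None of the rules in Section 4 has a wall once the family has large enough dimension.

**Theorem 1.** *Let $\dim\Omega\ge4$, and consider an analytic pooled critic with no wall. Exactly one of the following holds:*

1. *the verdicts on $\Omega$ are those of a fixed kernel;*
2. *$\operatorname{Reach}(Q)=\Omega$ for every $Q\in\Omega\setminus\{P\}$.*

The assumption on walls cannot be dropped (Appendix A.4). Without analyticity, a rule can behave differently in different parts of the family. Even so, MMD balls are the only reachable sets that stay away from its boundary.

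**Theorem 2.** *Let $\dim\Omega\ge3$, and consider any pooled critic.*

*(a) Suppose that $Q\ne P$ and that $\operatorname{Reach}(Q)$ lies in a compact subset of $\Omega$. Then there is a kernel $k$ such that*

$$
\operatorname{Reach}(Q)=\{R\in\Omega:\operatorname{MMD}_k(P,R)<\operatorname{MMD}_k(P,Q)\},
$$

*and the verdicts on the closure of this ball are those of $k$.*

*(b) There is no three-cycle $Q_1\succ Q_2\succ Q_3\succ Q_1$ if and only if the verdicts on $\Omega$ are those of a fixed kernel.*

For mixtures of linearly independent components, part (a) has a concrete meaning. Unless the critic agrees with a fixed kernel on the reachable set, accepted improvements can drive the weight of some component arbitrarily close to zero. Part (b) is the counterpart, in our setting, of the result of Chew et al. (1991).

Both proofs start from the fact that any two points on the boundary of a reachable set tie. Consequently, all chords of this boundary with a given midpoint $M\ne P$ lie in one hyperplane. Under either set of hypotheses, this forces the boundary to be a quadric, whose equation supplies the kernel. Appendix A gives the details.

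## 4 Application to learned kernels and discriminators

Let $P$ have a Lebesgue density on $\mathbb R^d$, and consider the nonparametric class

$$
\mathcal Q_P=\{Q\ll P:\ C^{-1}\le dQ/dP\le C\text{ for some }C<\infty\}.
$$

Let $V$ be a finite-dimensional space of signed measures with mass zero and bounded $P$-densities. Then $(P+V)\cap\mathcal Q_P$ is a model family. Any finite subset of $\mathcal Q_P$ lies in such families of arbitrarily large dimension.

**Corollary 1.** *Let $k_\theta$, for $\theta$ in an open subset of $\mathbb R^p$, be bounded characteristic kernels such that $\langle u,v\rangle_{k_\theta}$ is analytic in $\theta$ for all $u,v$. Compare two models with pool $M$ using $k_{\theta(M)}$, where $\theta(\cdot)$ is analytic on each model family in $\mathcal Q_P$. Then either the verdicts on $\mathcal Q_P$ are those of $k_{\theta(P)}$, or every member of $\mathcal Q_P$ is reachable from every $Q\in\mathcal Q_P\setminus\{P\}$.*

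*For the Gaussian kernel with bandwidth $\theta$, the second alternative holds for every nonconstant rule.*

*Proof.* Work in a family of dimension $N\ge\max(4,p+2)$, with coordinate $z=M-P$. Let $A_\theta$ be the positive definite matrix of $\langle\cdot,\cdot\rangle_{k_\theta}$ on $V$.

A wall cannot contain $P$, which beats every other model. It therefore has an equation $\ell^\top z=1$. At each of its points, $A_{\theta(z)}z$ is proportional to $\ell$, so

$$
z=\frac{A_\theta^{-1}\ell}{\ell^\top A_\theta^{-1}\ell}
\qquad\text{for some }\theta.
$$

A smooth image of an open subset of $\mathbb R^p$ has zero $(N-1)$-dimensional measure. Hence there is no wall.

Suppose the verdicts on this family are those of a fixed kernel, with matrix $A$. This matrix is positive definite because $P$ beats every other model. Comparing $z\pm\varepsilon v$ shows that $A_{\theta(z)}z$ is proportional to $Az$. Replace $z$ by $sz$ and let $s\downarrow0$. Every $z\ne0$ is then an eigenvector of $A^{-1}A_{\theta(P)}$, so the verdicts are those of $k_{\theta(P)}$.

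Now suppose that some verdict differs from that of $k_{\theta(P)}$. Choose a family containing this pair and the two desired endpoints. Theorem 1 supplies the chain.

For the last assertion, suppose all verdicts are those of bandwidth $h_0=\theta(P)$. Fix $M\ne P$, and put $u=M-P$ and $h=\theta(M)$. The functionals $\langle u,\cdot\rangle_{k_h}$ and $\langle u,\cdot\rangle_{k_{h_0}}$ are proportional on mass-zero measures with bounded $P$-density. Thus $(k_h-ck_{h_0})*u$ is constant $P$-almost everywhere, for some $c>0$. This function is real analytic and vanishes at infinity, so it is identically zero. Since $\widehat u$ is nonzero on an open set, $\widehat k_h=c\widehat k_{h_0}$ there, which gives $h=h_0$. ∎

When $P$ has finite second moments, the corollary covers bandwidths computed from the pooled variance, and Gaussian kernels whitened by the pooled covariance. It places no bound on the number $p$ of learned parameters.

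One can also train a discriminator to separate $P$ from the pool. The optimal logit is $\log(dM/dP)$, and the optimal probability is $g(dM/dP)$ with $g(t)=t/(1+t)$. The next result covers both.

**Corollary 2.** *Let $g$ be analytic and strictly concave on $(0,\infty)$, with $g'>0$. Under the critic $f_M=g(dM/dP)$, every member of $\mathcal Q_P$ is reachable from every $Q\in\mathcal Q_P\setminus\{P\}$.*

*Proof.* On each model family, density ratios are locally uniformly bounded above and away from zero, so the critic is analytic. For distinct $M,M'$, with density ratios $m,m'$,

$$
\int(f_M-f_{M'})\,d(M-M')=\int\big(g(m)-g(m')\big)(m-m')\,dP>0.
$$

Taking $M'=P$ verifies condition 2 of Definition 1. The inequality also excludes walls, since on a wall both $f_M$ and $f_{M'}$ would integrate to zero against $M-M'$.

Partition $\mathbb R^d$ into three cells of probability $1/3$. For $0<a<1$, let $Q_1,Q_2,Q_3$ have density ratios

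$$
(1-a,\,1,\,1+a),\qquad(1,\,1+a,\,1-a),\qquad(1+a,\,1-a,\,1)
$$

on these cells. With indices modulo three and $M=(Q_i+Q_{i+1})/2$,

$$
\int f_M\,d(Q_i-Q_{i+1})
=\frac a3\Big[2g(1)-g\big(1-\tfrac a2\big)-g\big(1+\tfrac a2\big)\Big]>0.
$$

This is a three-cycle. Apply Theorem 1 to a family containing it and the desired endpoints. ∎

## 5 Model selection with the median heuristic

We return to the rule of Bounliphone et al. (2016, Section 5). Let $b(Q)$ be the median of $\|X-Y\|$ for independent $X\sim P$ and $Y\sim Q$. The models $Q$ and $R$ are compared using

$$
k_h(x,y)=\exp\!\Big(-\frac{\|x-y\|^2}{2h^2}\Big),
\qquad
h=c\,\frac{b(Q)+b(R)}2,
\tag{2}
$$

where the constant $c>0$ allows for any scaling convention. This bandwidth is not defined through the pool, so it needs a separate argument, given in Appendix B.

**Theorem 3.** *Let $P$ have a bounded, continuous, strictly positive density on $\mathbb R^d$. Under rule (2), every probability measure on $\mathbb R^d$ is reachable from every $Q\ne P$. Every $Q\ne P$ with full support lies on three-cycles of arbitrarily small diameter in total variation.*

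*Fix any such chain and any level $\alpha\in(0,1)$. Run the relative MMD test on each link, with empirical medians and $m$ samples from each distribution. With probability tending to one as $m\to\infty$, every step is declared a significant improvement.*

For example, take $P=\mathcal N(0,1)$. A finite chain of improvements leads from $\mathcal N(10^{-6},1)$ to a point mass at $10^6$. No step is a type I error, since each is a true improvement for the kernel used at that step.

### 5.1 Discussion

These results concern the population comparison, so larger samples do not remove the problem. We give no bound on the length of a chain or on the sample size needed to certify it. Nor do we claim that cycles occurred in the experiments of Bounliphone et al. Rules that use the model labels to optimize the kernel, such as that of Zhou et al. (2025), fall outside Definition 1.

The remedy is to use one kernel throughout a model search. It may be learned in any way from a separate sample of reference data. Corollary 1 shows that this costs nothing among the rules it covers: any rule that prevents even one model from being reached from an imperfect model already gives the verdicts of its reference-only kernel $k_{\theta(P)}$.

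## 6 Conclusion

We have shown that fixed-kernel relative MMD is the only pooled comparison without three-cycles, in families of dimension at least three. For analytic rules with finitely many kernel parameters, changing a single verdict makes every model in $\mathcal Q_P$ reachable from every imperfect one. The pooled Bayes discriminator and the pairwise median heuristic also make every model reachable. For repeated model selection, the kernel should therefore be chosen once, before the comparisons begin.

## A Detailed proofs of the dichotomy

**Notation.** Identify $\Omega$ with an open convex subset of $\mathbb R^N$ through $Q\mapsto Q-P$. For $z=M-P$, define the linear form $\omega_z(v)=\int f_M\,dv$. It is continuous in $z$, and

$$
\omega_z(z)>0\quad(z\ne0),
\qquad
x\succ y\iff\omega_{(x+y)/2}(x-y)<0.
\tag{3}
$$

The relation $\succ$ is open, and $sx\succ x$ whenever $x\ne0$ and $0\le s<1$. Approaching zero from opposite directions in (3) gives $\omega_0=0$.

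Every inner product $q$ on $\mathbb R^N$ comes from a bounded kernel. Indeed, bounded measurable functions separate signed measures, so $q$-orthonormal coordinates can be written as $v\mapsto\int g_i\,dv$ with $g_i$ bounded. Take $k=\sum_i g_i\otimes g_i$. If $\omega_z$ is a multiple of $q(z,\cdot)$ at $z\ne0$, the factor is positive by (3). By (1), all pairs with midpoint $z$ then receive the verdict of $k$. Pairs with midpoint zero tie under both rules.

### A.1 The boundary of a reachable set

**Lemma 1.** *If distinct $x,y$ tie, there are $x',y'$ arbitrarily close to $x,y$ with $x'\succ y'$.*

*Proof.* If $z=(x+y)/2\ne0$, take $x'=x-\varepsilon z$ and $y'=y+\varepsilon z$. If $z=0$, take $x'=(1-\varepsilon)x$ and $y'=-x$. In both cases apply (3). ∎

A *trap* is a nonempty open set $T\subseteq\Omega$ such that $x\succ y\in T$ implies $x\in T$. Every trap contains zero and is star-shaped about it. For $x\ne0$, the set $\operatorname{Reach}(x)$ is a trap.

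Let $\overline T$ be the closure of $T$ in $\Omega$, and put $\Sigma=\overline T\setminus T$. Since $\succ$ is open, $x\succ y\in\overline T$ implies $x\in T$. Any two points of $\Sigma$ therefore tie:

$$
\omega_{(x+y)/2}(x-y)=0\qquad(x,y\in\Sigma).
\tag{4}
$$

**Lemma 2.** *The set $\Sigma$ is a $C^1$ hypersurface, analytic if $\omega$ is analytic. At $x\in\Sigma$ its tangent space is $\ker\omega_x$, and directions on which $\omega_x$ is negative point into $T$.*

*Proof.* Since $x\ne0$, we have $\omega_x\ne0$. Choose affine coordinates $(a,t)\in\mathbb R^{N-1}\times\mathbb R$ that vanish at $x$, with $\omega_x=dt$. On a small cylinder $|a|<r$, $|t|\le r$, the form $\omega$ is a positive multiple of $dt-\xi(a,t)\cdot da$, where $|\xi|\le1/2$.

Then $(a,-r)\succ x\succ(a,r)$. Hence $(a,-r)\in T$ and $(a,r)\notin\overline T$, so each vertical segment meets $\Sigma$. It does so only once, because distinct points on the segment do not tie. Thus $\Sigma$ is a graph $t=\varphi(a)$, with $T$ below it. Equation (4) becomes

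$$
\varphi(a')-\varphi(a)
=\xi\Big(\frac{a+a'}2,\frac{\varphi(a)+\varphi(a')}2\Big)\cdot(a'-a).
\tag{5}
$$

This shows first that $\varphi$ is Lipschitz, and then that it is $C^1$ with $\nabla\varphi(a)=\xi(a,\varphi(a))$.

Finally, $\varphi(a)$ is the value at $\sigma=1$ of the solution of $y'(\sigma)=\xi(\sigma a,y(\sigma))\cdot a$ with $y(0)=0$. If $\xi$ is analytic, this value is analytic in the parameter $a$. ∎

### A.2 Proof of Theorem 1

The alternatives are clearly exclusive. Suppose the second fails. Then some trap is a proper subset of the connected set $\Omega$, so its boundary $\Sigma$ is nonempty.

Take a local graph $\varphi$ as in Lemma 2, and write $B=D^2\varphi$. If $B\equiv0$, the graph is an open piece of a hyperplane $H$. Along this piece, $\omega$ annihilates the directions of $H$. By analyticity it does so on all of $H\cap\Omega$, which is therefore a wall. We may consequently restrict to a ball on which $B$ has constant positive rank.

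**Transversal pairs.** For $x=(a,\varphi(a))$, put $n_x=dt-\nabla\varphi(a)\cdot da$. Call two points $x,y$ of the graph *transversal* if

$$
n_x\ne n_y,\qquad n_x(y-x)\ne0,\qquad n_y(y-x)\ne0.
$$

Such pairs exist over every open subset of the ball: use base points $a$ and $a+\varepsilon s$, with $B_a(s,s)\ne0$. Transversality is an open condition, and at a transversal pair the two tangent spaces span $\mathbb R^N$. The midpoints of these pairs therefore form a nonempty open set.

Fix such a pair, with midpoint $z$, and put $L=\ker n_x\cap\ker n_y$. The hypersurfaces $\Sigma$ and $2z-\Sigma$ meet transversally at $x$. Hence each $v\in L$ is the initial velocity of a smooth curve $x(\varepsilon)$ on the graph such that $y(\varepsilon)=2z-x(\varepsilon)$ is also on the graph. By (4), $\omega_z(x(\varepsilon)-z)=0$. Differentiating gives

$$
\omega_z=0\ \text{ on the hyperplane }L\oplus\mathbb R(y-x),
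\qquad
\omega_z(x''(0))=0.
\tag{6}
$$

**Rank one is impossible.** Suppose $B$ has rank one. By the constant rank theorem, locally $\nabla\varphi=\gamma\circ\tau$, where $\tau$ is a submersion onto an interval and $\gamma$ is a regular curve. Since $B$ is symmetric,

$$
B_a(s,s)=0\iff\gamma'(\tau(a))\cdot s=0.
\tag{7}
$$

Take a transversal pair over $a,a'$. By (6), $\omega_z=\alpha n_x+\beta n_y$. Both coefficients are nonzero, because $\omega_z\ne0$ annihilates $y-x$ and neither $n_x$ nor $n_y$ does.

Any $s\perp\nabla\varphi(a')-\nabla\varphi(a)$ is the horizontal part of a vector in $L$. For the corresponding curves,

$$
n_x(x''(0))=B_a(s,s),\qquad n_y(y''(0))=B_{a'}(s,s),\qquad y''(0)=-x''(0).
$$

Thus (6) gives $\alpha B_a(s,s)=\beta B_{a'}(s,s)$. Put $\sigma_0=\tau(a)$ and $\sigma=\tau(a')$. Together with (7), this yields

$$
\gamma'(\sigma)\in\operatorname{span}\{\gamma(\sigma)-\gamma(\sigma_0),\ \gamma'(\sigma_0)\}.
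$$

Keeping $a$ fixed and varying $a'$, we obtain this inclusion on an interval of $\sigma$.

Let $\eta(\sigma)$ be the class of $\gamma(\sigma)-\gamma(\sigma_0)$ modulo $\mathbb R\gamma'(\sigma_0)$. Then $\eta'\in\mathbb R\eta$, so on some subinterval $\eta$ stays in a fixed line. On that subinterval, $\gamma$ lies in a fixed affine plane. Since $N-1\ge3$, there are $e\ne0$ and a constant $\kappa$ with $e\cdot\nabla\varphi=\kappa$ on an open set.

The constant vector $E=(e,\kappa)$ is tangent to the graph over this set. Applying (6) to transversal pairs there gives $\omega_z(E)=0$ for an open set of $z$, and hence for all $z\in\Omega$. At $z=\varepsilon E$ this contradicts (3).

**The graph lies in a quadric.** We now know that $B$ has rank at least two. Apply (5) to the base points $a\pm s$ and compare cubic terms in $s$. Writing $\lambda=\partial_t\xi(a,\varphi(a))$, viewed as a linear form, we get

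$$
D^3\varphi(s,s,s)=3\lambda(s)B(s,s).
\tag{8}
$$

The passage from (8) to a quadric is the classical Maschke–Pick–Berwald argument (see Nomizu and Sasaki, 1994). We include it because $B$ may be degenerate.

Polarizing (8) gives

$$
D^3\varphi(s,s,e)=\lambda(e)B(s,s)+2\lambda(s)B(s,e).
$$

Differentiate this identity in direction $s$, differentiate (8) in direction $e$, and equate the results. With $S(s,e)=\partial_e\lambda(s)-\lambda(s)\lambda(e)$, we obtain

$$
\big[3S(s,e)-S(e,s)\big]B(s,s)=2S(s,s)B(s,e).
\tag{9}
$$

Regard both sides as polynomials in $s$. There are two nonproportional, hence coprime, linear forms $B(s,e)$. Thus $B(s,s)$ divides $S(s,s)$, say $S(s,s)=\mu B(s,s)$. Equation (9) now reads $3S(s,e)-S(e,s)=2\mu B(s,e)$. Exchanging $s$ and $e$ shows that $S=\mu B$.

In particular $\lambda$ is closed, so $\lambda=-dw/w$ on the ball for a smooth $w>0$. Then $S=-D^2w/w$, and therefore $D^2w=\nu B$ for a smooth function $\nu$. Symmetry of third derivatives gives

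$$
d\nu(e)B(s,\cdot)=d\nu(s)B(e,\cdot).
$$

If $d\nu\ne0$ at some point, then $B$ has rank at most one there. Hence $\nu$ is constant, and $w=\nu\varphi+\ell$ with $\ell$ affine. By (8),

$$
D^3\Big(\frac\nu2\varphi^2+\ell\varphi\Big)(s,s,s)
=w\,D^3\varphi(s,s,s)+3\,dw(s)B(s,s)=0.
$$

So $\frac\nu2\varphi^2+\ell\varphi$ is a polynomial $\pi$ of degree at most two. The polynomial

$$
G(a,t)=\frac\nu2t^2+\ell(a)t-\pi(a)
$$

has degree at most two and vanishes on the graph. It is nonconstant, since $\partial_tG=w>0$ there.

**The quadric determines every verdict.** Return to the coordinates centred at $P$. Since $G(x)-G(y)=dG_{(x+y)/2}(x-y)$, the form $dG$ also satisfies (4) on the graph. The proof of (6) therefore applies to it. Consequently $\omega\wedge dG=0$ on an open set and, by analyticity, on $\Omega$. Thus $dG_z$ is a multiple of $\omega_z$ for every $z\ne0$. By (3),

$$
z\ne0\ \text{ and }\ dG_z(z)=0\quad\Longrightarrow\quad dG_z=0.
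\tag{10}
$$

If $dG_0\ne0$, then $dG_z(z)$ takes both signs in every punctured ball about zero, so it vanishes somewhere in each. By (10) and continuity, $dG_0=0$, a contradiction. Hence $G(z)=G(0)+q(z,z)$ for a nonzero symmetric bilinear form $q$.

Suppose $q(e,e)=0$ for some $e\in\Omega\setminus\{0\}$. Then $q(e,\cdot)=0$ by (10). It follows that $\omega_z(e)=0$ on the dense set where $dG_z\ne0$, and hence everywhere. This contradicts (3) at $z=e$.

So $q$ is definite, and after changing the sign of $G$ it is an inner product. Every $\omega_z$ is a multiple of $q(z,\cdot)$, which is the first alternative. ∎

### A.3 Proof of Theorem 2

We use the false centre theorem of Aitchison et al. (1971): *if a convex body in $\mathbb R^3$ has an interior point that is not a centre of symmetry of the body, and every plane section through that point is centrally symmetric, then the body is an ellipsoid.*

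**Part (a).** Let $T$ be any trap whose closure $K$ is a compact subset of $\Omega$.

*The trap is convex.* Parametrize a line that meets $T$, and let $t_1$ be its first point in $K$. Let $t_2$ be the left endpoint of any component of its intersection with $T$. Both points belong to $\Sigma$, so they tie. If $t_2>t_1$, then $t_1-\varepsilon$ and $t_2+\varepsilon$ also tie, since they have the same midpoint and direction. For small $\varepsilon$, the first is in $\Omega\setminus K$ and the second is in $T$. Lemma 1 then gives a point outside $K$ that beats a point of $T$, which is impossible. Every component therefore starts at $t_1$, so there is only one.

*Its plane sections are symmetric.* Assume for now that $N=3$. Let $H$ be a plane that meets $T$ and avoids zero. Identify $\omega_z$ with a vector, and let $\Pi$ be the nearest-point projection onto $K\cap H$. Brouwer's theorem, applied to $z\mapsto\Pi(z-\omega_z)$, gives $z\in K\cap H$ with

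$$
\omega_z(y-z)\ge0\qquad(y\in K\cap H).
$$

If $z\in\Sigma$, Lemma 2 and convexity give $\omega_z(y-z)<0$ for $y\in T\cap H$. Thus $z\in T$. Since $z\ne0$, it follows that $H=z+\ker\omega_z$.

Let $\rho(e)$ be the distance from $z$ to $\Sigma$ in the unit direction $e$. If $\rho(e)=\rho(-e)$, then (4) gives $\omega_z(e)=0$. The continuous odd function $\rho(e)-\rho(-e)$ therefore has no zero on either open hemisphere $\{\pm\omega_z(e)>0\}$. It has opposite signs on the two, so it vanishes on their common boundary. Thus $K\cap H$ is symmetric about $z$. Sections through zero are Hausdorff limits of such sections, so they too are centrally symmetric.

*The trap is an MMD ball.* A convex body has at most one centre, so the false centre theorem shows that $K$ is an ellipsoid. By (4), $\omega$ vanishes at its centre. By (3), this centre is zero.

For general $N$, apply this conclusion to the intersection of $T$ with each three-dimensional linear subspace. The gauge of $T$ is then a norm satisfying the parallelogram law. Hence $T=\{z:q(z,z)<1\}$ for an inner product $q$.

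For $z\in T\setminus\{0\}$, every direction $q$-orthogonal to $z$ is the direction of a chord with midpoint $z$. By (4), $\omega_z$ is a multiple of $q(z,\cdot)$. The verdicts on $K$ are therefore those of $q$.

Finally, let $T=\operatorname{Reach}(x)$. Since $sx\in T$ for $0\le s<1$, we have $x\in K$. Every chain from $x$ stays in $K$ and decreases the $q$-norm. Thus $q(x,x)=1$, which proves (a).

**Part (b).** Fixed-kernel verdicts have no cycles. Conversely, assume there is no three-cycle.

*A neighbourhood of the reference.* Suppose $x\succ y\succ v$. If $x$ does not beat $v$, then either $v\succ x$ or Lemma 1 gives nearby points $v'\succ x'$. Both cases produce a three-cycle. Hence $\succ$ is transitive, and $\operatorname{Reach}(x)=\{y:y\succ x\}$.

Take a closed ball about zero inside $\Omega$. Zero beats every point of its boundary sphere. By compactness, so does every sufficiently small $x\ne0$. The star-shaped set $\operatorname{Reach}(x)$ misses this sphere and so lies inside it. By (a), there is an inner product $q$ such that $\omega_z$ is a multiple of $q(z,\cdot)$ near zero.

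Use $q$ for lengths and angles from now on. Let $U$ be the interior of the set where $\omega_z$ is a multiple of $q(z,\cdot)$.

*Propagation.* We claim that

$$
z\in U\setminus\{0\},\quad v\perp z,\quad z\pm v\in\Omega
\quad\Longrightarrow\quad z+v\in U.
\tag{11}
$$

Let $x\ne x'$ be points of equal norm near $z+v$. Choose $y$ of the same norm near $z-v$. The midpoints $z_1=(x+y)/2$ and $z_2=(x'+y)/2$ lie in $U\setminus\{0\}$, so $y$ ties with both $x$ and $x'$. These midpoints are linearly independent, since otherwise $-y,x,x'$ would be three distinct collinear points on a sphere.

Choose $e$ with $\omega_{z_1}(e)>0>\omega_{z_2}(e)$. If $x'\succ x$, then for small $\varepsilon>0$,

$$
x-\varepsilon e\ \succ\ y+\varepsilon e\ \succ\ x'-\varepsilon e\ \succ\ x-\varepsilon e.
$$

This is impossible, and by symmetry so is $x\succ x'$. Thus all pairs of equal norm near $z+v$ tie. Applying this to $\zeta\pm\varepsilon s$, with $\zeta$ near $z+v$ and $s\perp\zeta$, gives $\omega_\zeta(s)=0$. This proves (11).

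Now fix $x\in\Omega\setminus\{0\}$, and choose $s_0\in(0,1)$ with $s_0x\in U$. A step of (11) with $|v|=|z|\tan\alpha$ rotates $z$ through the angle $\alpha$ and divides its length by $\cos\alpha$. A second step, rotating back, ends at $z/\cos^2\alpha$. Choose a large integer $j$ and a small $\alpha$ with $\cos^{2j}\alpha=s_0$. Then $2j$ steps lead from $s_0x$ to $x$. All the points $z\pm v$ involved are within $O(\alpha)$ of the segment $[0,x]$, and so lie in $\Omega$. Hence $U=\Omega$. ∎

### A.4 Necessity of the assumption on walls

Let $\ell$ be a linear form, and let the bounded family $\Omega\subset\{\ell>-1/2\}$ meet $\{\ell=1\}$. The analytic form

$$
\omega_z(v)=\ell(z)\ell(v)+\varepsilon\big(1-\ell(z)\big)^2\,z\cdot v
$$

satisfies (3) for every $\varepsilon>0$, and has the wall $\{\ell=1\}$. A sphere contains no segment, so its verdicts are not those of a fixed kernel.

If $\ell(x)<1\le\ell(y)$, their midpoint satisfies $\ell(z)>1/4$ and $|1-\ell(z)|\le\ell(y-x)$. Hence

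$$
\omega_z(y-x)\ge\ell(y-x)\big(\tfrac14-C\varepsilon\big),
$$

where $C$ depends only on $\Omega$ and $\ell$. For small $\varepsilon$, the set $\Omega\cap\{\ell<1\}$ is a trap, so both alternatives of Theorem 1 fail.

## B Cycles under the median heuristic

We prove Theorem 3. Write

$$
\Delta(Q,R)=\|Q-P\|_{k_h}^2-\|R-P\|_{k_h}^2,
$$

with $h$ given by (2), so that $Q\succ R$ means $\Delta(Q,R)<0$.

Let $F(y,t)=P(\|X-y\|\le t)$ and $F_Q(t)=\int F(y,t)\,dQ(y)$. The function $F(\cdot,t)$ is bounded and continuous. Our assumptions on the density imply that $F_Q$ is $C^1$, with positive derivative, on $(0,\infty)$. Thus $b(Q)$ is the unique root of $F_Q=1/2$, and is weakly continuous in $Q$. Since $h\mapsto k_h$ is continuous in the supremum norm, $\Delta$ is weakly continuous as well.

### B.1 A three-cycle through each model with full support

Let $Q\ne P$ have full support. Put $u=Q-P$ and $h=cb(Q)$. We first show that the bounded continuous functions

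$$
1,\qquad k_h*u,\qquad(\partial_hk_h)*u,\qquad F(\cdot,b(Q))
\tag{12}
$$

are linearly independent. Consider a vanishing linear combination.

The last three functions are Lebesgue integrable, so the coefficient of the first is zero. The middle two integrate to zero, because $u$ has mass zero. The last integrates to the volume of a ball of radius $b(Q)$, so its coefficient is also zero. Taking Fourier transforms of what remains gives

$$
\big[\alpha+\beta(d/h-h|\xi|^2)\big]\widehat u(\xi)=0.
$$

Since $\widehat u$ is nonzero on an open set, $\alpha=\beta=0$.

Define three linear functionals on signed measures:

$$
L_0(v)=2\langle u,v\rangle_{k_h},\qquad
L_1(v)=2\,\partial_h\langle u,v\rangle_{k_h},\qquad
L_2(v)=-\frac{c\int F(y,b(Q))\,dv(y)}{F_Q'(b(Q))}.
$$

By the implicit function theorem, $L_2$ is the derivative of $cb$ at $Q$ along finite-dimensional families. As $Q$ has full support, the Gram matrix of (12) in $L^2(Q)$ is invertible. There are therefore mass-zero measures $v_0,v_1,v_2$, with bounded $Q$-densities, such that $L_i(v_j)=\delta_{ij}$.

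Let $w,w'$ lie in their span and have size $O(r)$. For small $r$, both $Q+w$ and $Q+w'$ are probability measures. They are compared at bandwidth $h+\frac12L_2(w+w')+o(r)$, so

$$
\Delta(Q+w,Q+w')
=L_0(w-w')+\|w\|_{k_h}^2-\|w'\|_{k_h}^2
+\tfrac12L_2(w+w')L_1(w-w')+o(r^2).
\tag{13}
$$

Set

$$
Q_1=Q+rv_1-r^2\big(\tfrac16+\|v_1\|_{k_h}^2\big)v_0,
\qquad
Q_2=Q+rv_2+r^2\big(\tfrac16-\|v_2\|_{k_h}^2\big)v_0.
$$

By (13), each of $\Delta(Q_1,Q)$, $\Delta(Q_2,Q_1)$ and $\Delta(Q,Q_2)$ equals $-r^2/6+o(r^2)$. For small $r$, this is a three-cycle of total variation diameter $O(r)$.

### B.2 Reaching every model

Let $\mathcal A$ be the set of probability measures with full support, other than $P$. It is path connected, being an infinite-dimensional convex set with one point removed.

For the cycle above, every $Q'$ in a weak neighbourhood of $Q$ satisfies $Q_1\succ Q'\succ Q_2$. Hence $Q$ and $Q'$ are reachable from each other. Mutual reachability is thus an equivalence relation on $\mathcal A$ with open classes. By connectedness there is only one class.

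Any $Q\ne P$ is beaten by $(P+Q)/2\in\mathcal A$, whose MMD is half as large at every bandwidth. It remains to reach an arbitrary $R$ from $\mathcal A$.

Compare $R$ with $\delta_x$ as $\|x\|\to\infty$. Since $b(\delta_x)/\|x\|\to1$, the bandwidth satisfies $h/\|x\|\to c/2$. By dominated convergence,

$$
\|R-P\|_{k_h}^2\to0,
\qquad
\|\delta_x-P\|_{k_h}^2\to2-2e^{-2/c^2}>0.
$$

Thus $R\succ\delta_x$ for some $x$. By continuity, $R$ beats $(1-\varepsilon)\delta_x+\varepsilon P\in\mathcal A$ for small $\varepsilon>0$. Joining the three parts gives a chain from $Q$ to $R$.

### B.3 Significance of the steps

For each $t$, the fraction of reference–model pairs within distance $t$ has mean $F_Q(t)$ and variance $O(1/m)$. The empirical medians therefore converge in probability to their population values, and so does the kernel, in the supremum norm.

On each link, the difference of unbiased squared MMD estimates consequently converges in probability to its strictly negative population value. The variance estimate of Bounliphone et al. is $O(1/m)$, since all kernel entries lie in $[0,1]$. The rejection threshold for the difference thus tends to zero, and each link is declared an improvement with probability tending to one. A union bound over the finitely many links completes the proof. ∎
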